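# Limits of Transfer Learning for Contextual Bandits When Only the Best Arms Are Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Cai and Li (2024) found the minimax regret of transfer learning for nonparametric contextual bandits under covariate shift, and suggested that it may be enough for the best few arms to be smooth. We determine how far their theorem extends in this direction. Without source data, smoothness of the best arm alone gives the classical rate. With source data, exempting even the single worst arm at each context removes the entire minimax benefit of transfer, whatever the source sample size.

A separation condition on the smooth arms restores part or all of the benefit. We find the minimax exponent under this condition, including a regime in which the source and target rates multiply, and the exact amount of separation needed for full transfer. The lower bound uses one moment-matched prior for each arm. When the source design is known, we obtain the exponent for any number of exempt arms and any lower smoothness they retain.

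## 1 Introduction

Records from one population can shorten experimentation on another. Cai, Cai and Li (2024) quantified this gain for contextual bandits under covariate shift. Consider $n_P$ source observations, $n_Q$ target rounds, contexts of dimension $d$, smoothness $\beta\le1$, margin exponent $\alpha$ and transfer exponent $\gamma$. Put

$$
\delta=n_Q^{-\frac{\beta}{d+2\beta}},\qquad \varepsilon=\delta\wedge n_P^{-\frac{\beta}{d+2\beta+\gamma}}. \tag{1}
$$

If the source explores every arm, the minimax regret is of order $n_Q\varepsilon^{1+\alpha}$. Without the source it is of order $n_Q\delta^{1+\alpha}$.

This theorem requires every reward function to be smooth everywhere. Yet a treatment may behave regularly among the patients it suits and erratically among the others. In their Remark 4, Cai, Cai and Li propose assuming smoothness only for the best few of the $K$ arms, together with a finer gap condition, and they leave the choice of model open.

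We take up this proposal by requiring an arm to be smooth only at contexts where it ranks among the best $m$. Does transfer survive, and which gap condition does it need?

### 1.1 Main contribution

We first show that the smoothness of poor arms is unnecessary for learning but necessary for transfer. For all $1\le m<K$, all $\gamma>0$ and **every** $n_P$, the minimax regret under the usual margin condition is of order $n_Q\delta^{1+\alpha}$.

Next, suppose that the best and the $m$-th best rewards are within $t$ of each other with probability $O(t^\nu)$, where $\nu>0$. For $K\ge m+2$, the minimax regret is

$$
n_Q\Big[\varepsilon^{1+\alpha}+\varepsilon^{\nu}\big(\delta\wedge\varepsilon^{\nu\beta/d}\big)\Big]
$$

up to a factor $n_P^{o(1)}$. The exponent for fully smooth rewards is therefore recovered at all sample sizes if and only if $\nu\ge(1+\alpha)d/(d+\beta)$.

Finally, for a known source design, we solve the case $K=m+1$, whose exponent is different. We also allow the exempt arms to be $\beta_0$-Hölder with $\beta_0<\beta$. Under the usual margin condition, this replaces $\gamma$ in the rate by $\gamma\beta/\beta_0$.

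### 1.2 Related works

**Contextual bandits.** The rate without source data is due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Our Procedure 1 modifies the binned elimination of the latter. Assuming regularity only around optimal actions is a familiar idea for continuum-armed bandits (Bubeck et al., 2011).

**Transfer learning.** The transfer exponent comes from Kpotufe and Martinet (2021). It was used for bandits by Suk and Kpotufe (2021) and Cai, Cai and Li (2024), and for pricing by Wang et al. (2025). All of these works assume smoothness of the whole regression function. That covariate shift is harmful under misspecification, and that reweighting helps, goes back to Shimodaira (2000).

**Lower bounds.** Our designs build on Audibert and Tsybakov (2007) and Kpotufe and Martinet (2021). Constructing two moment-matched priors by duality is a method of Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Kania et al. (2025). A learner in our problem needs only one reliable arm, so we must cast doubt on all $K$ arms at once. Lemma 3 does this by a leading-term argument in the spirit of Minsky and Papert (1969).

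### 1.3 Organization

Section 2 gives the model and Section 3 the main bounds. Section 4 treats known source designs, and Section 5 lists what remains open. The proofs are in the appendices.

### 1.4 Notation

We use the sup norm on $\mathcal X=[0,1]^d$, with closed balls $B(x,r)\subset\mathcal X$. A number is *dyadic* if it equals $2^{-l}$ for an integer $l\ge0$. For dyadic $r$, the *$r$-bins* are the cubes of the regular partition of side $r$.

For an $r$-bin $C$, let $C^+$ be the union of $C$ and the $r$-bins touching it. Then $B(x,r)\subset C^+\subset B(x,2r)$ for $x\in C$, and each point lies in at most $3^d$ of the sets $C^+$. We write $\langle\varphi\rangle_A=\int_A\varphi\,dQ/Q(A)$. Constants in $\lesssim$ and $\asymp$ do not depend on $n_P$ or $n_Q$.

## 2 Problem formulation

### 2.1 The transfer model

In round $t\le n_Q$, the learner sees an independent context $X_t\sim Q$ and pulls an arm $\pi_t\in[K]$. Arm $k$ gives a reward in $[0,1]$ with conditional mean $f_k(X_t)$, where $f_k$ is measurable.

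The learner also holds $n_P\ge3$ i.i.d. source records. Each consists of a context $X_i\sim P$, an arm $k_i\sim\mu(\cdot\mid X_i)$ and a reward $Y_i$ with the same conditional law as in the target. We call $(P,\mu)$ the *source design*.

Let $f_{[1]}\ge\dots\ge f_{[K]}$ be the ordered mean rewards, counted with multiplicity. Fix $1\le m<K$ and define

$$
\Delta_k=f_{[1]}-f_k,\qquad G=f_{[1]}-f_{[m]},\qquad R(\pi)=\mathbb E\sum_{t\le n_Q}\Delta_{\pi_t}(X_t).
$$

Arm $k$ is *leading at $x$* if $f_k(x)\ge f_{[m]}(x)$.

### 2.2 Assumptions

**Assumption 1 (Smoothness of leading arms).** If $k$ is leading at $x$, then $|f_k(y)-f_k(x)|\le L\|y-x\|^\beta$ for all $y$. Here $0<\beta\le1$.

**Assumption 2 (Margin).** $Q(0<\Delta_k\le t\text{ for some }k)\le C_\alpha t^\alpha$ for all $t>0$.

**Assumption 3 (Separation).** $Q(G\le t)\le C_\nu t^\nu$ for all $t>0$, where $C_\nu\ge1$.

**Assumption 4 (Bounded density).** $\underline q r^d\le Q(B(x,r))\le\overline q r^d$ for $x\in\operatorname{supp}Q$ and $0<r\le1$.

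**Assumption 5 (Transfer).** $P(B(x,r))\ge c_\gamma r^\gamma Q(B(x,r))$ for the same $x$ and $r$. Moreover, $\mu(k\mid x)\ge\kappa/K$ for all $k$ and $x$, with $\kappa\in(0,1]$ fixed.

With $m=K$, Assumption 1 would be the smoothness assumption of Cai, Cai and Li. Assumptions 2, 4 and 5 are theirs, except that we fix $\kappa$ and require exploration on all of $\mathcal X$.

Assumption 3 is vacuous when $\nu=0$. When $\nu>0$, it forces $G>0$ almost surely, so $m\ge2$ and Assumption 2 implies Assumption 3 with exponent $\alpha$. If also $m=2$, the two assumptions concern the same event. We therefore take either $\nu=0$, or else $m\ge2$ and $\nu\ge\alpha$, with $\nu=\alpha$ if $m=2$. Throughout, $\alpha\beta\le d$ and $\nu\beta\le d$.

Let $\Pi$ be the class of instances satisfying Assumptions 1–5. For lower bounds, the constants must leave room for the construction. We assume there that $\underline q\le8^{-d}$, $\overline q\ge128^d$, $c_\gamma\le2^{-8d-\gamma-2}$, and that $C_\alpha,C_\nu$ exceed a number depending only on $d,\beta,L$.

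## 3 Minimax rate of convergence

### 3.1 Algorithm

An average of target rewards measures how an arm performs on the target, however rough the arm is. An average of source rewards need not, because $P$ may rarely visit the places where the arm fails. Our policy trusts the source only where it certifies that an arm is leading.

Put $r_l=2^{-l}$, and let $H=r_{l_*}$ be the largest dyadic number with $n_QH^{d+2\beta}\le1$. Define

$$
b_l=(d+1)(l_*-l+1),\qquad N_l=\lceil b_lr_l^{-2\beta}\rceil,\qquad T_l=\lceil 8KN_l/(\underline q r_l^d)\rceil .
$$

**Procedure 1 (Target data only).** Start with active regions $A_k^0=\mathcal X$. For $l=0,1,\dots$, do the following until the horizon ends.

1. In each of $T_l$ rounds, draw $J_t$ uniformly from $[K]$ and pull it if $X_t\in A^l_{J_t}$. Otherwise pull an arm $k$ with $X_t\in A_k^j$, where $j\le l$ is as large as possible.
2. Arm $k$ is *tested* in the $r_l$-bin $C$ if $C^+\subset A^l_k$. Let $\bar Y_k(C)$ be its mean reward over the rounds of this phase with $J_t=k$ and $X_t\in C^+$.
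3. A tested arm $k$ is *retained* in $C$ unless some tested arm $j$ has $\bar Y_j(C)-\bar Y_k(C)>(8L+2)r_l^\beta$, with both means based on at least $N_l$ rewards. Let $A_k^{l+1}$ be the union of the bins in which $k$ is retained.

Since $T_{l_*}\ge n_Q$, no phase beyond $l_*$ is needed.

Let $h$ be the smallest dyadic number with $\kappa c_\gamma\underline q\,n_Ph^{d+2\beta+\gamma}\ge16K\log n_P$, or $h=1$ if there is none. Put $\tau=(2L+1)h^\beta$.

**Algorithm 1.** If $\nu=0$ or $h\ge H$, run Procedure 1. Otherwise proceed as follows.

1. An $h$-bin $C$ is *covered* if every arm has at least $2h^{-2\beta}\log n_P$ source records in $C^+$. Let $\hat f_k(C)$ be their mean rewards.
2. A covered bin is *certified* if $\hat f_{[1]}(C)-\hat f_{[m]}(C)>2\tau$. Its arm is $k(C)\in\arg\max_k\hat f_k(C)$.
3. If $X_t$ is within distance $H$ of a certified bin, pull the arm of the nearest one, preferring the bin that contains $X_t$.
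4. Call all other contexts *remote*. In each $H$-bin, run a separate copy of MOSS on the remote contexts.

MOSS (Audibert and Bubeck, 2009) has expected regret $O(\sqrt{KN})$ over $N$ rounds of any stochastic $K$-armed bandit with rewards in $[0,1]$. We use it with the doubling trick, so that the bound holds for every $N$.

### 3.2 Upper and lower bounds

Define

$$
\Phi(\varepsilon,\delta)=
\begin{cases}
\delta^{1+\alpha},&\nu=0,\\
\varepsilon^{1+\alpha}+\varepsilon^\nu(\delta\wedge\varepsilon^{\nu\beta/d}),&\nu>0.
\end{cases}
$$

A tilde on a rate means that $n_P$ is replaced by $\tilde n=n_P/\log n_P$.

**Theorem 1 (Upper bound).** Algorithm 1 satisfies $\sup_\Pi R(\pi)\lesssim n_Q\Phi(\tilde\varepsilon,\delta)$.

**Theorem 2 (Lower bound).** Let $\gamma>0$.

(a) If $\nu=0$, then $\inf_\pi\sup_\Pi R(\pi)\gtrsim n_Q\delta^{1+\alpha}$.

(b) If $\nu>0$ and $K\ge m+2$, then for every $\eta>0$ there is $c_\eta>0$ such that
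$$
\inf_\pi\sup_\Pi R(\pi)\ge c_\eta\, n_P^{-\eta}\,n_Q\Phi(\varepsilon,\delta).
$$

Both bounds hold even if the learner knows $P,Q,\mu$ and sees all $K$ rewards after each target round.

Several consequences follow.

- For $\nu=0$, the bounds match up to constants and do not involve $n_P$. This is so even when $m=K-1$.
- When the term $n_Q\varepsilon^\nu\delta$ dominates, the two samples do different jobs. The source shrinks the uncertified region to mass $\varepsilon^\nu$, and the target lowers the loss inside it to $\delta$.
- For $K\ge m+2$, the exponent for fully smooth rewards is attained at all sample sizes exactly when $\nu(1+\beta/d)\ge1+\alpha$. For $m=2$, this requires $\alpha\beta=d$.
- The hard instances have continuous rewards, uniform logging, and a bounded, strictly positive source density. The obstruction does not come from null sets.

## 4 Known source design

For $0<\beta_0<\beta$, let $\Pi_0\subset\Pi$ consist of the instances in which every $f_k$ is also $(\beta_0,L)$-Hölder, and put

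$$
\delta_0=\delta\wedge n_P^{-\frac{\beta}{d+2\beta+\gamma\beta/\beta_0}}.
$$

We include $\beta_0=0$ when $\gamma>0$, with $\Pi_0=\Pi$ and $\delta_0=\delta$.

Let $\theta=d/(2\beta+\gamma)$ if $K=m+1$, and $\theta=0$ otherwise. For $\nu>0$, define

$$
u=\delta_0\wedge\varepsilon^{\frac{(1+\theta)\nu}{d/\beta+\theta\nu}},\qquad e=\varepsilon(\varepsilon/u)^\theta,\qquad \Phi_0=\varepsilon^{1+\alpha}+u\,e^\nu . \tag{2}
$$

Then $e\le\varepsilon\le u$ and $u^{d/\beta}\le e^\nu$. For $\nu=0$, put $u=\delta_0$, $e=\varepsilon$ and $\Phi_0=\delta_0^{1+\alpha}$.

**Theorem 3 (Upper bound).** There is a policy using $(P,\mu)$ such that $\sup_{\Pi_0}R(\pi)\lesssim n_Q\Phi_0(\log n_P)^{O(1)}$.

**Theorem 4 (Lower bound).** If $\nu=0$ or $K=m+1$, then $\inf_\pi\sup_{\Pi_0}R(\pi)\gtrsim n_Q\Phi_0$. Otherwise the same holds with an additional factor $c_\eta n_P^{-\eta}$, for every $\eta>0$. The learner may have the extra information allowed in Theorem 2.

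The exponent can thus depend on the number of arms. For example, take $d=2$, $\beta=\gamma=\alpha=1$, $\beta_0=0$, a known design and $n_P\ge n_Q^{5/2}$.

| Smooth arms | Minimax regret, up to $n_P^{o(1)}$ |
|---|---|
| All (Cai, Cai and Li) | $n_Qn_P^{-2/5}$ |
| Best two of three, $\nu=1$ | $n_Qn_P^{-3/8}$ |
| Best two of four or more, $\nu=1$ | $n_Qn_P^{-3/10}$ |
| Best $m<K$, $\nu=0$ | $n_Q^{1/2}$ |

## 5 Discussion

Smoothness of the best few arms supports transfer only to the extent that these arms are separated, and the results above give the exponents of this trade-off.

Three questions remain open. First, the bounds of Theorems 1 and 2(b) match in exponent, and we do not know whether the gap between them is logarithmic. Second, for $\beta_0>0$, or for $K=m+1$ with $\nu>0$, our matching policy uses the source design, and an unknown design may be harder. Third, we have not treated $\beta>1$ or a vanishing exploration coefficient $\kappa$.

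## Appendix A: Proof of Theorem 1

**Lemma 1.** Let Assumption 1 hold.

(a) The functions $f_{[j]}$ for $j\le m$, and $g_k=f_k\vee f_{[m]}$ for all $k$, are $(\beta,L)$-Hölder.

(b) If $k$ is leading at $z$, then $|\Delta_k(x)-\Delta_k(z)|\le2L\|x-z\|^\beta$ for all $x$.

(c) Let $F_k$ be the average of $f_k$ under a probability measure on $B(z,r)$, which may depend on $k$. Then $F_k\le g_k(z)+Lr^\beta$, and $|F_{[j]}-f_{[j]}(z)|\le Lr^\beta$ for $j\le m$.

*Proof.* For $j\le m$, each of the best $j$ arms at $z$ loses at most $L\|x-z\|^\beta$ in moving to $x$, and hence so does $f_{[j]}$. The same is true of $g_k$: use $g_k\ge f_k$ if $k$ is leading at $z$, and $g_k\ge f_{[m]}$ otherwise. Exchanging $x$ and $z$ proves (a), and (b) follows.

For (c), the first bound follows from $f_k\le g_k$ and (a). It gives $F_{[j]}\le f_{[j]}(z)+Lr^\beta$, because $g_{[j]}=f_{[j]}$. The best $j$ arms at $z$ give the reverse inequality. ∎

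**Lemma 2.** Fix an arm $k$ and $v\ge6Lr^\beta$. Let $\mathcal C$ be a family of $r$-bins that meet $\operatorname{supp}Q$ and satisfy $\langle\Delta_k\rangle_{C^+}\le v$. Then $\sum_{C\in\mathcal C}\int_{C^+}\Delta_k\,dQ\lesssim v^{1+\alpha}$.

*Proof.* We claim that
$$
\int_{C^+}\Delta_k\,dQ\le2v\,Q(C^+\cap\{0<\Delta_k\le2v\}).
$$
If $k$ is optimal somewhere in $C^+$, then $\Delta_k\le v$ on $C^+$ by Lemma 1(b), and the claim follows. Otherwise $\Delta_k>0$ on $C^+$. Markov's inequality then shows that the set on the right has mass at least $Q(C^+)/2$, and the claim follows again. Now sum over $\mathcal C$, using bounded overlap and Assumption 2. ∎

### A.1 Regret of Procedure 1

Define $\bar Y_k(C)$ for untested arms too, using the rewards they would have given. Call an $r_l$-bin $C$ *faulty* if one of the following holds for some $k$:

- $\bar Y_k(C)$ uses at least $N_l$ rewards and differs from $\langle f_k\rangle_{C^+}$ by more than $r_l^\beta$;
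- $\bar Y_k(C)$ uses fewer than $N_l$ rewards and $C$ meets $\operatorname{supp}Q$.

Fix $x\in\operatorname{supp}Q$ and an arm $k^*$ optimal at $x$. Let $\mathcal E_l(x)$ be the event that some $r_l$-bin meeting $B(x,2r_l)$ is faulty. There are at most $6^d$ such bins, so the Hoeffding and Chernoff inequalities give $\mathbb P(\mathcal E_l(x))\lesssim\exp(-b_l)$.

Suppose that $B(x,4r_l)\subset A^l_{k^*}$, as is true for $l=0$, and that $\mathcal E_l(x)$ does not occur. Every bin $C$ meeting $B(x,2r_l)$ has $C^+\subset B(x,4r_l)$, and $\Delta_{k^*}\le8Lr_l^\beta$ on this ball. So $k^*$ is tested and retained in $C$, which gives $B(x,4r_{l+1})\subset A^{l+1}_{k^*}$. Moreover, comparison with $k^*$ shows that every arm $k$ retained in the bin $C$ of $x$ satisfies

$$
\langle\Delta_k\rangle_{C^+}\le(16L+4)r_l^\beta. \tag{3}
$$

Let $\Gamma_0=1$, and let $\Gamma_{l+1}(x)$ be the sum of $\Delta_k(x)$ over the arms satisfying (3). These functions are deterministic, and Lemma 2 gives $\int\Gamma_l\,dQ\lesssim r_l^{\beta(1+\alpha)}$.

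Active regions only shrink. Hence, if none of $\mathcal E_0(x),\dots,\mathcal E_{j-1}(x)$ occurs, any arm pulled at $x$ in phase $j$ or later has gap at most $\Gamma_j(x)$. The gap in phase $l$ is therefore at most $\Gamma_l(x)+\sum_{j<l}\mathbf 1_{\mathcal E_j(x)}\Gamma_j(x)$. Contexts are independent of earlier phases, so

$$
R(\pi)\lesssim\sum_{l\le l_*}\big(T_l+n_Q\exp(-b_l)\big)r_l^{\beta(1+\alpha)}\lesssim n_QH^{\beta(1+\alpha)}.
$$

The last step uses $T_l\asymp b_lr_l^{-d-2\beta}$ and $\beta(1+\alpha)\le d+\beta$, which make both sums comparable to their last terms. Since $H^\beta\asymp\delta$, this proves the theorem when $\nu=0$. It also covers $h\ge H$, because then $\tilde\varepsilon\asymp\delta$.

### A.2 Regret when the source is used

Here $h^\beta\asymp\tilde\varepsilon$, and there are at most $n_P$ bins of side $h$. By Assumptions 4 and 5 and the Chernoff and Hoeffding inequalities, the following hold with probability $1-O(1/n_P)$:

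- every bin meeting $\operatorname{supp}Q$ is covered;
- in every covered bin, $\hat f_k(C)$ is within $h^\beta$ of the average of $f_k$ over the contexts used.

The complementary event costs $O(n_Q/n_P)\lesssim n_Q\tilde\varepsilon^{1+\alpha}$.

For a covered bin $C$ and $z\in C$, Lemma 1(c) gives $\hat f_k(C)\le g_k(z)+\tau$, and $|\hat f_{[j]}(C)-f_{[j]}(z)|\le\tau$ for $j\le m$. If $C$ is certified, then

$$
g_{k(C)}(z)\ge\hat f_{[1]}(C)-\tau>\hat f_{[m]}(C)+\tau\ge f_{[m]}(z).
$$

Thus $k(C)$ is leading at $z$ and has gap at most $2\tau$ there. By Lemma 1(b),

$$
\Delta_{k(C)}(x)\le2\tau+2L\operatorname{dist}(x,C)^\beta\quad\text{for all }x. \tag{4}
$$

If $C$ is covered but not certified, then $G\le4\tau$ on $C$. The union $U$ of the uncertified bins therefore has mass $w=Q(U)\lesssim\tilde\varepsilon^\nu$. We consider three kinds of contexts.

*Certified contexts.* By (4) and Assumption 2, they cost $O(n_Q\tau^{1+\alpha})$.

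*Uncertified contexts that are not remote.* If a support point is at distance $\rho\le H$ from the certified set, then $\underline q\rho^d\le w$. By (4), these contexts cost $O\big(n_Qw[\tau+(H\wedge w^{1/d})^\beta]\big)$.

*Remote contexts.* A remote support point $x$ has $B(x,H)\subset U$. So only $O(w/H^d)$ bins of side $H$ contain such a point, and none does unless $H^d\lesssim w$. In each of them, some fixed arm has gap at most $2LH^\beta$ throughout. Given the source data, the rewards at successive remote visits to the bin are i.i.d. and independent of the number of visits. Hence MOSS costs

$$
O\big(\sqrt{n_QH^d}+n_QH^{d+\beta}\big)=O(n_QH^{d+\beta}) \tag{5}
$$

per bin, and $O(n_Qw(H\wedge w^{1/d})^\beta)$ in total.

Since $\nu\ge\alpha$, we have $w\tau\lesssim\tilde\varepsilon^{1+\alpha}$. Adding the three costs proves Theorem 1. ∎

## Appendix B: Proof of Theorems 2 and 4

Theorem 2 follows from Theorem 4 with $\beta_0=0$, so we prove the latter. In this appendix, $H$ and $h$ are free parameters.

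The construction gives one arm in each large bin narrow dips that the source rarely sees. Assumption 1 forbids that arm from leading where it dips, and the source might detect this by pooling over the bin. The next lemma lets us hide it.

**Lemma 3.** Let $O_k\subset\mathbb R^K$ be the set of vectors with distinct coordinates whose $k$-th coordinate is one of the two smallest. For every integer $q\ge1$, there are finitely supported probability measures $\Lambda_k$ on $O_k\cap[-1,1]^K$, for $k\in[K]$, whose mixed moments of degree at most $q$ do not depend on $k$.

*Proof.* Let $Z$ be the space of tuples $(p_1,\dots,p_K)$ of polynomials of degree at most $q$ with $\sum_kp_k=0$. We first show that if $p_k\ge0$ on $O_k$ for every $k$, then the tuple is zero.

Suppose it is not. Let $\xi^{\mathbf a}$ be the lexicographically largest monomial occurring in any $p_k$, and let $c_k$ be its coefficient in $p_k$. These coefficients sum to zero, so $c_k>0>c_l$ for some $k$ and $l$. For $t>1$, define $\xi(t)$ by
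$$
|\xi_j(t)|=t^{(q+1)^{K-j}},
$$
with coordinates $k$ and $l$ negative and all others positive. Then $\xi(t)\in O_k\cap O_l$. As $t\to\infty$, the monomial $\xi^{\mathbf a}$ dominates every other monomial that occurs, so
$$
p_k(\xi(t))/\xi(t)^{\mathbf a}\to c_k,\qquad p_l(\xi(t))/\xi(t)^{\mathbf a}\to c_l.
$$
Thus $p_k$ and $p_l$ eventually have opposite signs at $\xi(t)$, a contradiction.

For $\xi\in O_k$, let $v_{k,\xi}\in Z^*$ be the functional $p\mapsto p_k(\xi)$. We have shown that the convex cone generated by these functionals lies in no closed half-space. Since $Z^*$ is finite-dimensional, the cone is all of $Z^*$.

Fix $\xi^0\in O_1$, write $-v_{1,\xi^0}$ as a finite nonnegative combination of the generators, and add $v_{1,\xi^0}$. This gives finitely supported nonnegative measures $\Lambda_k$ on $O_k$, with $\Lambda_1\ne0$, such that $\sum_k\int p_k\,d\Lambda_k=0$ on $Z$. Taking $p_k=-p_l$ and the other entries zero shows that all moments agree, including total mass. Normalize the measures and shrink their supports by a common factor. ∎

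### Step 1: the hypotheses

Take dyadic numbers $\ell\ge H\ge8h\ge64s$. Put $W=[0,\ell]^d$ and $a=(L\wedge1)/32$.

For dyadic $r$, let $E_r$ and $S_r$ be the unions of the closed cubes of sides $r/2$ and $r/4$, respectively, centered in the $r$-bins. Let $\psi_r:\mathcal X\to[0,1]$ be $(8/r)$-Lipschitz, equal to one on $S_r$ and zero outside $E_r$.

**Design.** Let $\mu$ be uniform, and let $Q$ be uniform on $S=S_H\cap S_h\cap S_s$. Let $P$ have density proportional to $s^\gamma$ on $E_s$, to $h^\gamma$ on $E_h\setminus E_s$, and to $1$ elsewhere. The normalizing constant lies in $[1/4,1]$.

**Priors.** We use three families $(\Lambda_k)$ on $[-1,1]^K$.

- *Case I:* $\nu=0$. Every $\Lambda_k$ is the point mass at zero.
- *Case II:* $\nu>0$ and $K=m+1$. Here $\Lambda_k$ is a point mass at a vector with distinct coordinates, of which the $k$-th is smallest.
- *Case III:* $\nu>0$ and $K\ge m+2$. The $\Lambda_k$ come from Lemma 3.

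In every case, at least $m$ other coordinates are at least $\xi_k$ under $\Lambda_k$. In Cases II and III, let $\sigma\in(0,1]$ be a lower bound on all coordinate spacings in the supports. We require

$$
\ell^d\le H^{\alpha\beta}\ \ \text{(Case I)},\qquad \ell^d\le(\sigma h^\beta)^\nu\ \ \text{(Cases II, III)},\qquad H^\beta\le s^{\beta_0}. \tag{6}
$$

**Rewards.** Give each $H$-bin $D\subset W$ an independent uniform label $\omega\in[K]$. Given the labels, give each $h$-bin in $D$ an independent vector $\xi\sim\Lambda_\omega$. Rewards are independent Bernoulli variables with means

$$
f_k(x)=\tfrac12+a\operatorname{dist}(x,W)^\beta\mathbf 1_{\{k=1\}}+ah^\beta\psi_h(x)\xi_k-aH^\beta\psi_H(x)\big(\zeta\vee\psi_s(x)\big)\mathbf 1_{\{\omega=k\}}. \tag{7}
$$

Here $\omega$ and $\xi$ belong to the bins of $x$, and the last two terms are zero outside $W$. We call the last term the *dip*. The number $\zeta\in(0,1)$ will be very small.

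### Step 2: verifying the assumptions

**Density and transfer.** The density of $Q$ on $S$ is $64^d$, so $Q(B(x,r))\le(128r)^d$.

Among the three dyadic numbers in $(r/8,r]$, one is neither a half nor a quarter of any of $H,h,s$. Consider a bin of that side with positive $Q$-mass. For each $\rho\in\{H,h,s\}$, it is either a union of $\rho$-bins or contained in $S_\rho$. Its $Q$-mass is therefore at least its volume. Every $x\in S$ lies in the closure of such a bin, so $Q(B(x,r))\ge(r/8)^d$.

Every bin of side $r'$ has $P$-mass at least $r'^{\,d+\gamma}/4$, as one checks separately for $r'\ge h$, for $s\le r'<h$ and for $r'<s$. Hence $P(B(x,r))\ge(r/2)^{d+\gamma}/4$. Assumptions 4 and 5 follow.

**Smoothness.** All means lie in $[1/4,3/4]$. Without the dip, $f_k$ is $(\beta,9a)$-Hölder. The size of the dip is at most $\chi_k=aH^\beta\psi_H\mathbf 1_{\{\omega=k\}}$, which is $(\beta,8a)$-Hölder.

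Where $\chi_k>0$, the dip is nonzero and at least $m$ arms are strictly better than $k$. So if $k$ is leading at $x$, then $\chi_k(x)=0$, and $|f_k(y)-f_k(x)|\le17a\|y-x\|^\beta$ for all $y$. This is Assumption 1.

The dip is also bounded by $aH^\beta$ and is $(16aH^\beta/s)$-Lipschitz. By (6), every $f_k$ is $(\beta_0,25a)$-Hölder.

**Margin and separation.** Put $t_0=aH^\beta/3$ in Case I and $t_0=a\sigma h^\beta$ otherwise. Points of $S\setminus W$ are at distance at least $3H/8$ from $W$. Hence every positive gap on $S$ is at least $t_0$. In Cases II and III, the best arm is also unique on $S$.

For $t_0\le t\le1$, the contexts with a gap in $(0,t]$ have mass at most
$$
64^d\big(\ell+(t/a)^{1/\beta}\big)^d. \tag{8}
$$
By (6), this is $O(t^\alpha)$ in Case I and $O(t^\nu)$ otherwise, with constants depending only on $d,\beta,L$. Assumptions 2 and 3 follow.

### Step 3: bounding the distance between hypotheses

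For a small constant $c>0$, suppose that

$$
n_QH^{d+2\beta}\le c,\qquad n_Ps^\gamma H^{d+2\beta}\le c,\qquad n_P\zeta^2\le c. \tag{9}
$$

With $\varrho=4n_Ph^{d+2\beta+\gamma}$, suppose also that

$$
n_PH^dh^{2\beta+\gamma}\le c\ \ \text{(Case II)},\qquad h^{-d}\varrho^{q/2}\le c\ \ \text{(Case III)}. \tag{10}
$$

Fix an $H$-bin $D\subset W$, and condition on all labels and vectors outside $D$. Let $\mathbb P_k$ be the law of the source data and the full-feedback target data when $D$ has label $k$. Define $\mathbb P_k'$ by making two changes inside $D$: all target means become $1/2$, and the dip is removed from the source means.

The Kullback–Leibler divergence between Bernoulli laws with means in $[1/4,3/4]$ is at most six times the squared difference of the means. Conditioning on the vectors $\xi$ and using convexity gives
$$
\mathrm{KL}(\mathbb P_k\|\mathbb P_k')\lesssim n_QH^{d+2\beta}+n_Ps^\gamma H^{d+2\beta}+n_P\zeta^2\lesssim c.
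$$

The laws $\mathbb P_k'$ differ only in the source rewards inside $D$. In Case I they coincide. In Case II, $\mathrm{KL}(\mathbb P_k'\|\mathbb P_1')\lesssim n_PH^dh^{2\beta+\gamma}\le c$.

In Case III, condition on the source contexts and arms. Rewards in different $h$-bins are then independent. Suppose an $h$-bin $C\subset D$ has $N$ records in $C\cap E_h$. Relative to the uniform law on $\{0,1\}^N$, their rewards have density
$$
\int\prod_{i=1}^N\big(1+v_i(2y_i-1)\xi_{k_i}\big)\,d\Lambda_k(\xi),\qquad v_i=2ah^\beta\psi_h(X_i)\le h^\beta.
$$
Expand this in the orthonormal functions $\prod_{i\in I}(2y_i-1)$. By Lemma 3, the coefficients with $|I|\le q$ do not depend on $k$. By Parseval's identity, the total variation distance between two such laws is at most
$$
\Big(\sum_{j>q}\binom Njh^{2\beta j}\Big)^{1/2}.
$$
Now $\mathbb E\binom Nj\le(4n_Ph^{d+\gamma})^j/j!$, and (10) implies $\varrho\le1$. By Jensen's inequality, the expected distance is at most $\varrho^{q/2}$. Summing over the $h$-bins gives $\mathrm{TV}(\mathbb P'_k,\mathbb P'_1)\le c$.

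In all three cases, Pinsker's inequality and the triangle inequality give, for small $c$,
$$
\sum_k\mathrm{TV}(\mathbb P_k,\mathbb P_1)\le\tfrac12. \tag{11}
$$

### Step 4: from indistinguishability to regret

Let $\pi_t(x)$ be the arm that the policy would pull at $x$ in round $t$. By (11), $\sum_k\mathbb P_k(\pi_t(x)=k)\ge1/2$.

When $D$ has label $k$, arm $k$ has gap at least $aH^\beta$ on $D\cap S$. Also $Q(D)=H^d$, and $X_t$ is independent of the past. So $D$ contributes at least $aH^{d+\beta}/(2K)$ to the Bayes regret in every round. Summing over bins and rounds gives

$$
\sup_{\Pi_0}R(\pi)\gtrsim n_Q\ell^dH^\beta. \tag{12}
$$

We also need the standard bound

$$
\sup_{\Pi_0}R(\pi)\gtrsim n_Q\varepsilon^{1+\alpha}. \tag{13}
$$

We reprove it because the usual construction has ties, which Assumption 3 may exclude. Take a single dyadic scale $h$, comparable to a small multiple of $\varepsilon^{1/\beta}$, and the largest dyadic $\ell$ with $\ell^d\le h^{\alpha\beta}$. Let $Q$ be uniform on $S_h$, and let $P$ have density proportional to $h^\gamma$ on $E_h$ and to $1$ elsewhere. Put
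$$
f_1=\tfrac12+a\operatorname{dist}(\cdot,W)^\beta\pm ah^\beta\psi_h\mathbf 1_W,\qquad f_2=\tfrac12,\qquad f_k=\tfrac14\quad(k\ge3),
$$
with an independent uniform sign in each $h$-bin.

All arms are smooth, the best arm is unique on $S_h$, and $G\ge1/4$ if $m\ge3$. The assumptions follow as in Step 2. Changing one sign gives divergence $O(n_Qh^{d+2\beta}+n_Ph^{d+2\beta+\gamma})$, which is a small constant. The argument for (12) then gives regret $\gtrsim n_Q\ell^dh^\beta$, which is (13).

### Step 5: choosing the scales

In Cases I and II, put $n=n_P$. In Case III, take $\eta\in(0,1]$, $n=n_P^{1+\eta}$ and $q\ge4/\eta$. In this step, compute $\varepsilon,\delta_0,u,e,\Phi_0$ with $n$ in place of $n_P$. In Case III, this lowers $\Phi_0$ by a factor of at most $n_P^{\eta(1+\nu)}$. Since $\eta$ is arbitrary, it suffices to prove a lower bound of order $n_Q\Phi_0$.

Let $M>1$ be a large constant. If $u\le M\varepsilon$, then $\Phi_0\lesssim\varepsilon^{1+\alpha}$ and (13) suffices. Otherwise $\varepsilon<\delta_0$, so $\gamma>0$ and $n\varepsilon^{(d+2\beta+\gamma)/\beta}=1$. It follows that

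$$
n\,u^{d/\beta}e^{2+\gamma/\beta}\ge1,\quad\text{with equality in Case II}. \tag{14}
$$

If $\beta_0>0$, then $u\le\delta_0$ gives $n\,u^{d/\beta+2+\gamma/\beta_0}\le1$. Together with (14) and $e\le u$, this yields $u^{1/\beta_0}\le e^{1/\beta}$.

Let $h$ and $H$ be the largest dyadic numbers not exceeding $c_1e^{1/\beta}$ and $c_2u^{1/\beta}$. We choose $c_1$ small, then $c_2$ small, then $M$ large. Let $\ell$ be the largest dyadic number allowed by (6). If $\beta_0>0$, let $s$ be the smallest dyadic number that is at least $H^{\beta/\beta_0}$, so that $s\le2c_2u^{1/\beta_0}$. If $\beta_0=0$, take $s$ as small as needed. Take $\zeta$ as small as needed too.

The requirements hold for the following reasons.

- We have $s\le h/8$ because $c_2$ is small, and $H\ge8h$ because $M$ is large.
- We have $\ell\ge H$ by $\alpha\beta\le d$ in Case I. In the other cases it follows from $u^{d/\beta}\le e^\nu$ and the choice of $c_2$.
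- Condition (9) follows from $u\le\delta_0$ and the choice of $c_2$.
- In Case II, (10) follows from equality in (14).
- In Case III, $\varrho\le4c_1^dn_P^{-\eta}$ and $h^{-d}\le(2/c_1)^dn_P^2$. Thus $h^{-d}\varrho^{q/2}\le16(2c_1)^d\le c$.

Finally, $\ell^dH^\beta\asymp u^{1+\alpha}$ in Case I, and $\ell^dH^\beta\asymp u\,e^\nu$ otherwise. Combining (12) and (13) completes the proof. ∎

## Appendix C: Proof of Theorem 3

A known design lets us reweight the source at a chosen resolution.

**Lemma 4.** Let $s\le r$ be dyadic, with $\tilde n\,r^ds^\gamma\gtrsim1$. For each $r$-bin $D$ meeting $\operatorname{supp}Q$, there are a probability measure $\lambda_D$ and estimates $\hat F_k(D)$, computable from the source data and design, with the following properties.

(a) $\lambda_D$ is supported in $B(x,3r)$ for every $x\in D$.

(b) With probability $1-O(n_P^{-2})$, we have $|\hat F_k(D)-\int f_k\,d\lambda_D|\lesssim(\tilde n\,r^ds^\gamma)^{-1/2}$ for all $k$ and $D$.

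(c) If $\varphi\ge0$ changes by at most $v$ over distances up to $2s$, then $\langle\varphi\rangle_{D^+}\lesssim\int\varphi\,d\lambda_D+v$.

*Proof.* Let $\mathcal C$ consist of the $s$-bins $C\subset D^+$ with $P(C^+)\ge c_\gamma\underline q s^{d+\gamma}$. It contains all those that meet $\operatorname{supp}Q$, so Assumption 4 gives $|\mathcal C|\asymp(r/s)^d$. Let $\lambda_D$ be the average of $P(\cdot\mid C^+)$ over $\mathcal C$. Then (a) holds, and $d\lambda_D/dP\lesssim r^{-d}s^{-\gamma}$. Put
$$
\hat F_k(D)=\frac1{n_P}\sum_i\frac{d\lambda_D}{dP}(X_i)\frac{\mathbf 1_{\{k_i=k\}}}{\mu(k\mid X_i)}Y_i.
$$
The summands have mean $\int f_k\,d\lambda_D$, and both their size and their variance are $O(r^{-d}s^{-\gamma})$. Bernstein's inequality and a union bound over $O(n_P)$ bins give (b). For (c),
$$
\int_{D^+}\varphi\,dQ\le\overline q s^d\sum_{C\in\mathcal C}\big(\mathbb E_P[\varphi\mid C^+]+v\big)\lesssim r^d\Big(\int\varphi\,d\lambda_D+v\Big),
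$$
and $Q(D^+)\ge\underline q r^d$. ∎

We use the lemma at $O(\log n_P)$ scales. As in A.2, the failure events are negligible, and we work on their complement.

### C.1 The cases $\nu=0$ and $K\ge m+2$

Start with $h$ and $H$ from Section 3.1. Suppose that $\beta_0>0$ and that the largest dyadic number not exceeding $\tilde n^{-1/(d+2\beta+\gamma\beta/\beta_0)}$ is smaller than $H$. Then replace $H$ by that number. Also replace both MOSS and Procedure 1 by the rule that pulls $\hat k\in\arg\max_k\hat F_k(D)$ in each $H$-bin $D$, where $s$ is the largest dyadic number not exceeding $H^{\beta/\beta_0}$.

For this rule, Lemmas 1(b) and 4(b) give $\int\Delta_{\hat k}\,d\lambda_D\lesssim H^\beta$. Since $\Delta_{\hat k}$ is $(\beta_0,2L)$-Hölder, Lemma 4(c) gives $\langle\Delta_{\hat k}\rangle_{D^+}\lesssim H^\beta$. The rule therefore satisfies the bound (5) on any subset of $D$. When used everywhere, it costs $O(n_QH^{\beta(1+\alpha)})$ by Lemma 2.

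These are the only properties of MOSS and Procedure 1 that the proof of Theorem 1 needs. Whether or not the replacement was made, $H^\beta\asymp\tilde\delta_0$, and the regret is $O(n_Q\Phi(\tilde\varepsilon,\tilde\delta_0))$. This proves Theorem 3 if $\nu=0$, $K\ge m+2$ or $h\ge H$.

### C.2 The case $K=m+1$ with $\nu>0$

For each dyadic $r\in[h,H]$, apply Lemma 4 with the largest dyadic $s_r\le h(h/r)^\theta$. Since $\tilde n\,r^ds_r^{2\beta+\gamma}\asymp1$, its error bound is a number $e_r$ with
$$
e_r\asymp s_r^\beta\asymp\tilde\varepsilon(\tilde\varepsilon/r^\beta)^\theta.
$$

Call an $r$-bin *decisive* if $\max_k\hat F_k-\min_k\hat F_k>2e_r$. At $x$, pull a maximizer of $\hat F_k$ in the smallest decisive bin containing $x$. If there is no such bin, call $x$ remote and use MOSS or its replacement from C.1.

For a large constant $M$ and all $x\in\operatorname{supp}Q$, we make two claims.

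*Claim 1. The arm $k$ selected by a decisive $r$-bin $D\ni x$ has $\Delta_k(x)\le Mr^\beta$.*

The $\lambda_D$-mean of arm $k$ exceeds that of some other arm, so $k$ beats that arm somewhere in $B(x,3r)$. Since $K=m+1$, arm $k$ is leading there. By Lemma 1(b), $\Delta_k$ varies by $O(r^\beta)$ on this ball. Comparison with an arm optimal at $x$ gives $\int\Delta_k\,d\lambda_D\le6Lr^\beta+2e_r\lesssim r^\beta$, and the claim follows.

*Claim 2. Suppose that no bin containing $x$ with side in $[h,r]$ is decisive, and that $\Delta_k(x)>Mr^\beta$ for some $k$. Then the $r$-bin $D\ni x$ satisfies $\langle G\rangle_{D^+}\lesssim e_r$.*

Lemma 1(c) at scale $h$ gives $G(x)\lesssim h^\beta$, so $G\lesssim r^\beta$ on $B(x,3r)$. If $k$ were leading at some $y$ in this ball, we would have $\Delta_k(x)\le G(y)+6Lr^\beta$, which is impossible for large $M$. So $k$ is the worst arm throughout the ball, and $G\le\sum_j(f_j-f_k)$ there. Since $D$ is not decisive, $\int G\,d\lambda_D\le4Ke_r$. The function $G$ is $(\beta,2L)$-Hölder, so Lemma 4(c) proves the claim.

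Let $V_r$ be the union of the $r$-bins arising in Claim 2. By Markov's inequality, $G\lesssim e_r$ on at least half the mass of each corresponding $D^+$. Assumptions 3 and 4 then show that $V_r$ consists of $O(e_r^\nu/r^d)$ bins. In particular, $Q(V_r)\lesssim e_r^\nu$, and $V_r$ is empty unless $r^d\lesssim e_r^\nu$. Together with $r\le H$, this last condition means $r^\beta\lesssim\tilde u$.

If the arm pulled at $x$ has gap above $Mr^\beta$, the two claims give $x\in V_r$. The regret now splits into three parts.

- Gaps up to $Mh^\beta$ cost $O(n_Q\tilde\varepsilon^{1+\alpha})$, by Assumption 2.
- For $h\le r<H$, gaps in $(Mr^\beta,M(2r)^\beta]$ cost $O(n_Qr^\beta Q(V_r))$.
- Larger gaps occur only at remote points of $V_H$. By (5), they cost $O(n_QH^{d+\beta})$ per bin of $V_H$.

Consequently,
$$
R(\pi)\lesssim n_Q\Big(\tilde\varepsilon^{1+\alpha}+\sum_{r:\,V_r\ne\emptyset}r^\beta e_r^\nu\Big).
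$$
There are $O(\log n_P)$ terms in the sum. Each is comparable to $\tilde\varepsilon^{\nu(1+\theta)}r^{\beta(1-\theta\nu)}$, which is monotone in $r$, and $\tilde\varepsilon\lesssim r^\beta\lesssim\tilde u$. So each term is $O(\tilde\varepsilon^{1+\nu}+\tilde u\,\tilde e^{\,\nu})$. Since $\nu\ge\alpha$, this proves Theorem 3. ∎
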